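# Ranking Consensus by Gossip: A Short Proof of Convergence via Cassini's Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Voters in a network can compute a collective ranking by averaging vector encodings of their ballots with their neighbors and sorting the resulting scores. Le Caillec, van Elst, Colin and Clémençon proved that the Kendall-$\tau$ error of this procedure decays exponentially. For the accelerated protocol, their exponent is the square root of the spectral gap, and their proof solves a second-order recurrence over the complex numbers. This article proves the same theorem, with the same hypotheses and constants, without solving the recurrence. Cassini's identity and the inequality $4ab\le(a+b)^2$ suffice. We also give the short proof of their randomized convergence theorem and derive a stronger form of their time-dependent breakdown bound.

## 1 Introduction

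*Decentralized ranking aggregation* asks $N$ voters to agree on an ordering of $n$ alternatives when each can talk only to its neighbors in a graph. Many voting rules, including those of Borda and Copeland, depend on the ballots only through the mean of a vector encoding [13]. The voters can therefore estimate this mean by gossip and decode their estimates locally. Le Caillec, van Elst, Colin and Clémençon [1] showed that the decoded rankings converge exponentially fast, both for an accelerated synchronous protocol and for a randomized one.

The difficulty lies in the accelerated case. Along an eigenvector of the gossip matrix with eigenvalue $\mu$, the error $y_t$ satisfies a three-term recurrence. One needs $y_t^2\le 2\beta^ty_0^2$, where $\beta$ is the momentum, with a prefactor that stays bounded as the spectral gap closes. The proof in [1, Appendix D] checks the sign of a discriminant, finds the two complex characteristic roots, solves for their amplitudes, computes the moduli, and bounds the resulting rational function of $\mu$. We replace these five steps by

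$$
(1-|\mu|)\,y_t^2\ \le\ y_t^2-y_{t+1}y_{t-1}\ =\ (1-\mu^2)\,\beta^t y_0^2 .
$$

Each of the two relations takes one line of real algebra. Cancelling $1-|\mu|$ leaves the prefactor $1+|\mu|\le2$.

**Contributions.** *(i)* We prove the main theorem of [1] at full strength by this argument (Theorem 1). Its only tool beyond elementary inequalities is the diagonalization of a symmetric matrix. *(ii)* For completeness, we prove the randomized counterpart (Theorem 2), using the averaging argument of Boyd, Ghosh, Prabhakar and Shah [3]. *(iii)* We shorten the proof of the breakdown bound of [1] and remove one of its error terms (Theorem 3). No result of [1], or of any other cited paper, is assumed.

**Other related work.** The accelerated iteration is the second-order Richardson method [5], used for load balancing in [9] and for gossip in [4, 7, 2]. Its classical analysis solves the recurrence explicitly. This gives a geometric rate times a factor linear in $t$, which can then be absorbed by giving up part of the exponent; see also [6]. The bound of [12] has no such factor, but its constant grows as the gap closes.

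The expression $y_t^2-y_{t+1}y_{t-1}$ is classical. Its geometric evolution is Cassini's identity, and under the name of Turán determinant it is a standard tool for estimating solutions of three-term recurrences (see, *e.g.*, [11]). The work closest to our argument is that of Merkulov and Oseledets [8], who obtain this expression from a complex Schur decomposition as a Lyapunov function for momentum methods. Their theorems concern its decay and do not bound the iterate in terms of it. Orvieto [10] uses a related quadratic invariant. What we add is the lower bound displayed above and its cancellation against the initial value of the determinant.

## 2 Background and preliminaries

We use the setting of [1]. Write $[N]=\{1,\dots,N\}$ with $N\ge2$, $\mathbf 1$ for the all-ones vector of $\mathbb R^N$, $\mathbf 1_A$ for the indicator vector of $A\subset[N]$, and $\|\cdot\|$ for the Euclidean norm.

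**Score-based consensus.** Rankings are elements of the symmetric group $\mathfrak S_n$. The Kendall-$\tau$ distance $d_\tau$ counts the pairs that two rankings order differently, so $d_\tau\le\binom n2$. A voting rule consists of a finite set $I$, an embedding $\phi:\mathfrak S_n\to\mathbb R^I$ and an aggregation map $\psi:\mathbb R^I\to\mathbb R^n$. For $\mathbf x\in\mathbb R^I$, let $[\psi(\mathbf x)]_{\mathfrak S_n}$ be the ranking by decreasing score, with a fixed rule for ties. Given fixed ballots $\sigma_1,\dots,\sigma_N$, the average embedding and the consensus are

$$
\bar{\mathbf x}=\frac1N\sum_{v=1}^N\phi(\sigma_v),\qquad \sigma_\star=[\psi(\bar{\mathbf x})]_{\mathfrak S_n}.
$$

For example, Borda's rule has $\phi(\sigma)=(\sigma(1),\dots,\sigma(n))$ and $\psi=-\mathrm{Id}$.

**Gossip matrices and spectral gaps.** The voters are the vertices of a connected graph $([N],E)$. A gossip matrix $\mathbf W$ is symmetric and doubly stochastic, with off-diagonal support $E$. Its absolute spectral gap is $\lambda_{\mathbf W}=1-\max|\mu|$, where $\mu$ ranges over the eigenvalues of $\mathbf W$ on $\mathbf 1^\perp$.

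For a probability distribution $p$ on $E$, the Laplacian $\mathbf L(p)$ is the symmetric matrix with

$$
\mathbf y^\top\mathbf L(p)\mathbf y=\sum_{e=\{u,v\}\in E}p_e(y_u-y_v)^2.
$$

Its smallest eigenvalue on $\mathbf 1^\perp$ is denoted by $\lambda(p)$.

## 3 Convergence of the decentralized algorithms

In both protocols, voter $v$ starts from $\mathbf x_v(0)=\phi(\sigma_v)$ and reports $\widehat\sigma_v(t)=[\psi(\mathbf x_v(t))]_{\mathfrak S_n}$ at time $t$. The dispersion of the states is

$$
\Gamma(t)=\sum_{v=1}^N\|\mathbf x_v(t)-\bar{\mathbf x}\|^2,\qquad \gamma=\Gamma(0).
$$

**Definition 1 (Stability radius, [1]).** The stability radius $r=r_\psi(\bar{\mathbf x})$ is the supremum of the $\rho\ge0$ such that $[\psi(\mathbf x)]_{\mathfrak S_n}=\sigma_\star$ whenever $\|\mathbf x-\bar{\mathbf x}\|\le\rho$. The map $\psi$ is *locally ranking-stable* at $\bar{\mathbf x}$ if $r>0$.

If $r=\infty$, every ranking error is zero, so we take $r$ finite throughout.

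**Synchronous protocol.** Let $\mathbf X(t)$ be the matrix with rows $\mathbf x_v(t)^\top$. Algorithm 1 of [1] is the iteration

$$
\mathbf X(1)=\mathbf W\mathbf X(0),\qquad \mathbf X(t+1)=\alpha\mathbf W\mathbf X(t)+(1-\alpha)\mathbf X(t-1)\quad(t\ge1), \tag{1}
$$

and the coefficient prescribed there is

$$
\alpha_\star=\frac{2-2\sqrt{\lambda_{\mathbf W}(1-\lambda_{\mathbf W}/4)}}{(1-\lambda_{\mathbf W}/2)^2}.
$$

The main theorem follows. Its complete proof is in Appendices A.1 and A.2.

**Theorem 1** ([1, Theorem 1]). *Suppose that $\lambda_{\mathbf W}>0$ and that $\psi$ is locally ranking-stable at $\bar{\mathbf x}$. Under iteration (1) with $\alpha=\alpha_\star$, for every $t\ge0$,*

$$
\frac1N\sum_{v=1}^N d_\tau(\sigma_\star,\widehat\sigma_v(t))\le\frac{2\binom n2}{Nr^2}\,e^{-\sqrt{\lambda_{\mathbf W}}\,t}\,\gamma .
$$

**Remark 1 (Other coefficients).** The proof applies to $\alpha=2/(1+s)$ for any $s\in(0,1)$ with $s^2\le\lambda_{\mathbf W}$, and gives the bound with $e^{-2st}$ in place of $e^{-\sqrt{\lambda_{\mathbf W}}\,t}$. A lower bound on the gap is therefore enough to tune the protocol.

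**Randomized protocol.** In Algorithm 2 of [1], each step draws an edge $\{u,v\}$ from $p$, independently of the past. Both $\mathbf x_u$ and $\mathbf x_v$ are then replaced by $(\mathbf x_u+\mathbf x_v)/2$. The following bound is proved in Appendix A.3.

**Theorem 2** ([1, Theorem 2]). *Suppose that $\lambda(p)>0$ and that $\psi$ is locally ranking-stable at $\bar{\mathbf x}$. Under the randomized protocol, for every $t\ge0$,*

$$
\frac1N\sum_{v=1}^N\mathbb E\,d_\tau(\sigma_\star,\widehat\sigma_v(t))\le\frac{\binom n2}{Nr^2}\,e^{-\lambda(p)t/2}\,\gamma .
$$

## 4 Robustness to corrupted ballots

Suppose that the voters in a set $B\subsetneq[N]$ replace their ballots by arbitrary rankings, after which all voters follow the randomized protocol. Let $H=[N]\setminus B$, and let $\mathbf m_H(t)$ be the mean of $\mathbf x_v(t)$ over $v\in H$. The quantities $\bar{\mathbf x}$, $\sigma_\star$ and $r$ still refer to the original ballots.

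For $\delta>0$, the breakdown point $\varepsilon_t^H(\delta)$ is the infimum of $|B|/N$ over the corruptions for which

$$
\mathbb E\,d_\tau\big(\sigma_\star,[\psi(\mathbf m_H(t))]_{\mathfrak S_n}\big)\ge\delta, \tag{2}
$$

with $\inf\emptyset=\infty$. Put $R=\max_\sigma\|\phi(\sigma)\|$, which we may assume positive, and $\varepsilon^-=r/(2R)$. Let $\lambda_1$ be the smallest eigenvalue of the expected update matrix $\bar{\mathbf W}=\mathbf I-\mathbf L(p)/2$, and set $\zeta_t=1-\lambda_1^t$.

**Theorem 3.** *Let $\kappa=\varepsilon^-\delta/\binom n2$. For all $t\ge0$ and all $\xi\ge0$,*

$$
\varepsilon_t^H(\delta)\ \ge\ \frac{\kappa}{1+\zeta_t}\ \ge\ \frac{\big(\sqrt{\xi^2+4\kappa(1+\zeta_t)}-\xi\big)^2}{4(1+\zeta_t)^2}.
$$

The last expression, with $\xi=(1-\lambda(p))^{t/2}$, is the bound of [1, Theorem 3]. The term $\xi$ arises there from a separate second-moment estimate on the honest voters. Appendix A.4 avoids that estimate by noting that the honest voters lose exactly as much weight as they receive.

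## 5 Conclusion and perspectives

Accelerated convergence of ranking gossip follows from one identity and one inequality on three consecutive errors. The argument also explains the constant $2$, as a bound on $(1-\mu^2)/(1-|\mu|)$.

**Limitations.** Theorems 1 and 2 are results of [1], and we claim no new convergence rate. As in [1], the gossip matrix is symmetric and corrupted voters obey the protocol.

**Perspectives.** The proof treats each eigenvector separately. We do not know whether a similar determinant controls the error when the network changes between rounds.

## A Proofs of main results

### A.1 The accelerated recurrence via Cassini's identity

**Lemma A.1.** *Let $0<s<1$, $|\mu|\le1-s^2$ and $\beta=(1-s)/(1+s)$. Suppose that a real sequence satisfies $y_1=\mu y_0$ and*

$$
(1+s)y_{t+1}+(1-s)y_{t-1}=2\mu y_t\qquad(t\ge1). \tag{3}
$$

*Then $y_t^2\le2\beta^ty_0^2$ for all $t\ge0$.*

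*Proof.* Set $y_{-1}=y_1$, so that (3) also holds at $t=0$, and let $D_t=y_t^2-y_{t+1}y_{t-1}$. Using (3) at times $t$ and $t+1$,

$$
(1+s)y_{t+1}^2+(1-s)y_{t+1}y_{t-1}=2\mu y_ty_{t+1}=(1+s)y_{t+2}y_t+(1-s)y_t^2 .
$$

This says that $D_{t+1}=\beta D_t$. Next, apply $ab\le\big(\frac{a+b}2\big)^2$, valid for all real $a,b$, to the two summands in (3):

$$
(1-s^2)\,y_{t+1}y_{t-1}\le\mu^2y_t^2\le(1-s^2)\,|\mu|\,y_t^2 .
$$

Hence $(1-|\mu|)y_t^2\le D_t=\beta^tD_0=(1-\mu^2)\beta^ty_0^2$. Divide by $1-|\mu|>0$ and use $1+|\mu|\le2$. ∎

### A.2 Proof of Theorem 1

We first record two facts used for both protocols. For every $\mathbf x\in\mathbb R^I$ and $k\in\{1,2\}$,

$$
d_\tau\big(\sigma_\star,[\psi(\mathbf x)]_{\mathfrak S_n}\big)\le\binom n2\Big(\frac{\|\mathbf x-\bar{\mathbf x}\|}{r}\Big)^k. \tag{4}
$$

Indeed, the left side is zero if $\|\mathbf x-\bar{\mathbf x}\|<r$, and otherwise the right side is at least $\binom n2$. This is the pointwise form of the Markov inequality step in [1].

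Second, let $\mathbf y^{(i)}(t)$, $i\in I$, be the columns of $\mathbf X(t)-\mathbf 1\bar{\mathbf x}^\top$. Then $\Gamma(t)=\sum_i\|\mathbf y^{(i)}(t)\|^2$. These columns lie in $\mathbf 1^\perp$, because both protocols preserve the mean of the states.

*Proof of Theorem 1.* Write $\lambda=\lambda_{\mathbf W}\in(0,1]$ and $s=\sqrt{\lambda(1-\lambda/4)}$, so that $\sqrt\lambda/2\le s<\sqrt\lambda$. Since $1-s^2=(1-\lambda/2)^2$, we have $\alpha_\star=2/(1+s)$.

Expand each $\mathbf y^{(i)}(t)$ in an orthonormal basis of $\mathbf 1^\perp$ made of eigenvectors of $\mathbf W$. By (1) and $\mathbf W\mathbf 1=\mathbf 1$, the coefficient $y_t$ along an eigenvector with eigenvalue $\mu$ satisfies $y_1=\mu y_0$ and (3). Moreover, $|\mu|\le1-\lambda\le1-s^2$. Summing Lemma A.1 over all coefficients gives

$$
\Gamma(t)\le2\beta^t\gamma\le2e^{-2st}\gamma\le2e^{-\sqrt\lambda\,t}\gamma,
$$

where we used $\log(1/\beta)=2(s+s^3/3+\cdots)\ge2s$. Now apply (4) with $k=2$ to each $\mathbf x_v(t)$ and average over $v$. ∎

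### A.3 Proof of Theorem 2

By the parallelogram law, averaging along $\{u,v\}$ lowers $\Gamma$ by $\frac12\|\mathbf x_u-\mathbf x_v\|^2$. Since $\mathbf y^{(i)}(t)\in\mathbf 1^\perp$,

$$
\mathbb E[\Gamma(t+1)\mid\mathbf X(t)]=\Gamma(t)-\frac12\sum_{i\in I}\mathbf y^{(i)}(t)^\top\mathbf L(p)\,\mathbf y^{(i)}(t)\le\Big(1-\frac{\lambda(p)}2\Big)\Gamma(t)\le e^{-\lambda(p)/2}\,\Gamma(t).
$$

Thus $\mathbb E\,\Gamma(t)\le e^{-\lambda(p)t/2}\gamma$. Apply (4) with $k=2$ to each $\mathbf x_v(t)$, average over $v$ and take expectations. ∎

### A.4 Proof of Theorem 3

The second inequality follows from $\sqrt{\xi^2+a}\le\xi+\sqrt a$ for $a\ge0$. The first is trivial if $r=0$, so assume $r>0$. Fix a corruption satisfying (2) and put $\varepsilon=|B|/N$. Then $B\ne\emptyset$, since otherwise $\mathbf m_H(t)=\bar{\mathbf x}$.

We have $\bar{\mathbf x}=(1-\varepsilon)\mathbf m_H(0)+\varepsilon\mathbf z$, where $\mathbf z$ is the mean of the original embeddings over $B$. Therefore

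$$
\|\mathbf m_H(0)-\bar{\mathbf x}\|=\varepsilon\|\mathbf m_H(0)-\mathbf z\|\le2R\varepsilon. \tag{5}
$$

Write $\mathbf X(t)=\mathbf M\mathbf X(0)$, where $\mathbf M$ is the product of the $t$ update matrices. It is doubly stochastic, so the numbers $c_u=\sum_{v\in H}M_{vu}$ lie in $[0,1]$ and sum to $|H|$. Consequently, in

$$
|H|\big(\mathbf m_H(t)-\mathbf m_H(0)\big)=\sum_{u\in B}c_u\mathbf x_u(0)-\sum_{u\in H}(1-c_u)\mathbf x_u(0),
$$

both sums have nonnegative weights with the same total $q=\mathbf 1_H^\top\mathbf M\mathbf 1_B$. It follows that

$$
\|\mathbf m_H(t)-\mathbf m_H(0)\|\le2Rq/|H|. \tag{6}
$$

By independence, $\mathbb E\,\mathbf M=\bar{\mathbf W}^t$. Each update matrix is an orthogonal projection, so $\lambda_1\ge0$. The vector $\mathbf g=\mathbf 1_B-\varepsilon\mathbf 1=(1-\varepsilon)\mathbf 1-\mathbf 1_H$ is orthogonal to $\mathbf 1$ and has $\|\mathbf g\|^2=\varepsilon|H|$. Hence

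$$
\mathbb E\,q=\varepsilon|H|-\mathbf g^\top\bar{\mathbf W}^t\mathbf g\le\varepsilon|H|(1-\lambda_1^t)=\varepsilon|H|\zeta_t. \tag{7}
$$

Combining (2), inequality (4) with $k=1$, and (5)–(7), we obtain

$$
\delta\le\frac{\binom n2}{r}\,\mathbb E\|\mathbf m_H(t)-\bar{\mathbf x}\|\le\frac{\binom n2}{r}\,2R\,\varepsilon\,(1+\zeta_t),
$$

that is, $\varepsilon\ge\kappa/(1+\zeta_t)$. ∎
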